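# BUNDLE-TYPE METHODS OF NEARLY OPTIMAL OUTER ORDER UNDER QUADRATIC GROWTH AND HÖLDER DIRECTIONAL DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superlinear convergence theorem of Mifflin, Sun, and Qi requires a strongly convex Moreau–Yosida regularization whose gradient is differentiable at the solution. We give a different outer iteration that needs neither property. Suppose that a convex function on $\Re^n$ grows quadratically at its unique minimizer, and that the gradient of its regularization is directionally differentiable there of known degree $1+\beta$, $0<\beta\le1$. Then the method eventually solves one bundle subproblem per iteration and has Q-order at least $(1+\beta)^{1/(n+1)}$, or $(1+\beta)^{1/n}$ if the optimal value is known. Under these assumptions no deterministic method using only values and gradients of the regularization can guarantee an order per evaluation above $(1+\beta)^{1/n}$, and the BFGS method can be merely linearly convergent. Inner bundle steps are not counted.

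**Key words.** Moreau–Yosida regularization, bundle method, Euler's identity, order of convergence, lower bound

**AMS subject classifications.** 65K05, 90C25, 90C30, 90C60

## 1. Introduction.

We study the problem

$$\min_{x\in\Re^n}f(x) \tag{1.1}$$

for a convex function $f:\Re^n\to\Re$ that need not be differentiable.

Let $\|\cdot\|$ be the Euclidean norm, fix a symmetric positive definite matrix $M$, and write $\|x\|_M^2=x^TMx$. The Moreau–Yosida regularization

$$F_M(x)=\min_{y\in\Re^n}\Big\{f(y)+\tfrac12\|y-x\|_M^2\Big\}$$

is convex and has the same minimizers and infimum as $f$. Its gradient $G_M$ is Lipschitz with constant $\|M\|$, and $G_M(x)=g$ exactly when $g\in\partial f(x-M^{-1}g)$. By a *subproblem* we mean the approximate evaluation of $F_M$ and $G_M$ at one point by a bundle method.

Mifflin, Sun, and Qi [17, Theorem 5.12] proved that a BFGS bundle-type method converges Q-superlinearly to the solution $\bar x$, eventually with one subproblem per iteration. They assume that $F_M$ is strongly convex on a level set, that $G_M$ is Fréchet differentiable at $\bar x$, and that the iterates satisfy

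$$\frac{\|G_M(x^{k+1})-G_M(x^k)-\nabla G_M(\bar x)(x^{k+1}-x^k)\|}{\|x^{k+1}-x^k\|}\le L\max\{\|x^{k+1}-\bar x\|,\|x^k-\bar x\|\}. \tag{1.2}$$

We use the following assumptions instead, where $\bar f=f(\bar x)$.

- **(A1)** There is $\alpha>0$ such that $f(x)\ge\bar f+\alpha\|x-\bar x\|^2$ for all $x$ near $\bar x$.
- **(A2)** The directional derivative $G_M'(\bar x;e)$ exists for every $e\in\Re^n$.
- **(A3)** (A2) holds and $G_M(\bar x+e)-G_M'(\bar x;e)=O(\|e\|^{1+\beta})$ as $e\to0$, where $\beta\in(0,1]$.

The hypotheses of [17] imply (A1) and (A2), and both sufficient conditions for (1.2) given there imply (A3) with $\beta=1$. Our assumptions are strictly weaker. For example, $f(x)=\|x\|_\infty^2$ with $n\ge2$ satisfies all three, although $f$ is not strongly convex and $G_M$ is not differentiable at $0$.

Put $\nu=n+1$, or $\nu=n$ if $\bar f$ is known. We say that a sequence has Q-order at least $\lambda$ if $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^{\lambda'})$ for every $\lambda'<\lambda$. We construct a globally convergent method and prove the following.

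1. Under (A1) and (A2) it converges Q-superlinearly, with at most $\nu+2$ subproblems per iteration (Theorem 5.4).
2. Under (A1) and (A3), with $\beta$ known, it eventually solves one subproblem per iteration and has Q-order at least $(1+\beta)^{1/\nu}$. It comes within distance $\epsilon$ of $\bar x$ after at most
$$\nu\,\frac{\log\log(1/\epsilon)}{\log(1+\beta)}+O(1) \tag{1.3}$$
subproblems (Theorem 5.5). Q-superlinear convergence with one subproblem per iteration does not require knowing $\beta$ (Corollary 5.6).
3. Every deterministic method that sees only $F_M$ and $G_M$ needs at least $n\log\log(1/\epsilon)/\log(1+\beta)-O(1)$ evaluations on some strongly convex $f$ satisfying (A3), even if $\bar f$ is known (Theorem 6.3). In this model (1.3) is therefore optimal up to an additive constant when $\bar f$ is known, and asymptotically within the factor $1+1/n$ otherwise.
4. A change of method is necessary. With exact proximal points and line search parameter at most $0.3$, the method of [17] can converge only linearly on a strongly convex function satisfying (A3) (Theorem 6.4).

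The superlinear results for proximal quasi-Newton methods in [2, 4], and for general nonsmooth equations in [22], also assume differentiability at the solution. This assumption has been avoided by using generalized Jacobians under a regularity condition [7], and for scalar or explicitly structured equations [21, 24]. The superlinear methods in [8, 13, 16] use smooth substructure or higher derivatives. The first-order methods in [6, 14] converge nearly linearly or linearly under quadratic growth and structural assumptions.

For strongly convex functions with Lipschitz Hessians, the explicit BFGS bound in [11] has the form $\exp(-ck\log k)$, and with exact line searches the Q-order can equal one [15]. A doubly exponential rate is obtained in [12] from Hessian eigenpairs. For smooth equations, secant methods whose points stay in general position have R-order at least the positive root of $t^{n+1}=t^n+1$ [20]. This root exceeds $2^{1/n}$ for $n\ge2$, so Theorem 6.3 shows that this order cannot be kept without differentiability.

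The idea of locating a minimizer from the linear equations supplied by Euler's identity is due to Jacobson and Oksman [10]. Related constructions with a known optimal value appear in Shor [23] and, for sharp minima, in Charisopoulos and Davis [3]. Orthogonal displacements are a standard safeguard in secant methods; see [9]. Our contributions are an iteration that attains the stated order under (A1) and (A3), and the lower bounds.

Section 2 recalls the bundle subalgorithm and derives an approximate Euler identity. Section 3 states the method, and sections 4 and 5 prove its global and superlinear convergence. Section 6 contains the lower bounds, and section 7 concludes.

## 2. The bundle concept.

At a point $x$, the subalgorithm of [17, section 2] builds a sequence of cutting-plane models $\check f\le f$. Each step minimizes $\check f(x+d)+\frac12\|d\|_M^2$ over $d$. Let $d(x)$ be the solution and $\check F(x)$ the optimal value, and put

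$$\hat F(x)=f(x+d(x))+\tfrac12\|d(x)\|_M^2,\qquad \tilde G(x)=-Md(x),\qquad \varepsilon(x)=\hat F(x)-\check F(x).$$

By [17, Lemmas 2.1 and 2.3], every step satisfies

$$\check F(x)\le F_M(x)\le\hat F(x),\qquad \|G_M(x)-\tilde G(x)\|_{M^{-1}}\le\sqrt{2\varepsilon(x)}. \tag{2.1}$$

By [17, Lemma 2.4], if $x$ is not a minimizer and $\delta>0$, then some step satisfies $\varepsilon(x)\le\delta\|d(x)\|_M^2$.

We regard the subproblem at $x$ as solved when

$$\varepsilon(x)\le\min\big\{\tfrac18\|d(x)\|_M^2,\ \|d(x)\|_M^4\big\}. \tag{2.2}$$

LEMMA 2.1. *If $x$ is not a minimizer, then (2.2) holds after finitely many steps. Whenever (2.2) holds,*

$$\tfrac12\|d(x)\|_M\le\|G_M(x)\|_{M^{-1}}\le\tfrac32\|d(x)\|_M, \tag{2.3}$$

*and, for any minimizer $\bar x$,*

$$\|\tilde G(x)-G_M(x)\|=O(\|x-\bar x\|^2),\qquad \varepsilon(x)=O(\|x-\bar x\|^4), \tag{2.4}$$

*with constants depending only on $M$.*

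*Proof.* Since $\|\tilde G(x)\|_{M^{-1}}=\|d(x)\|_M$, (2.1) gives (2.3) as soon as $\varepsilon(x)\le\frac18\|d(x)\|_M^2$. Take $\delta=\min\{\frac18,\frac49\|G_M(x)\|_{M^{-1}}^2\}$. A step with $\varepsilon(x)\le\delta\|d(x)\|_M^2$ satisfies (2.3), hence $\delta\le\|d(x)\|_M^2$, and so (2.2). Finally, (2.3) gives $\|d(x)\|_M=O(\|x-\bar x\|)$, and (2.4) follows from (2.1) and (2.2). ∎

From now on all approximate values satisfy (2.2). For a minimizer $\bar x$ let

$$\xi(y)=\tilde G(y)^T(y-\bar x)-2(\check F(y)-\bar f).$$

LEMMA 2.2. *As $y\to\bar x$, we have $\xi(y)=o(\|y-\bar x\|^2)$ under (A2) and $\xi(y)=O(\|y-\bar x\|^{2+\beta})$ under (A3).*

*Proof.* Let $\rho(e)=G_M(\bar x+e)-G_M'(\bar x;e)$. The maps $e\mapsto G_M(\bar x+te)/t$ have a common Lipschitz constant, so they converge uniformly on the unit sphere as $t\downarrow0$. Thus (A2) implies $\rho(e)=o(\|e\|)$.

Put $e=y-\bar x$. Since $F_M(y)-\bar f=\int_0^1G_M(\bar x+te)^Te\,dt$ and $G_M'(\bar x;\cdot)$ is positively homogeneous,

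$$G_M(y)^Te-2(F_M(y)-\bar f)=\rho(e)^Te-2\int_0^1\rho(te)^Te\,dt.$$

By (2.4), the left side differs from $\xi(y)$ by $O(\|e\|^3)$. ∎

Each subproblem thus yields an approximate linear equation for $(\bar x,\bar f)$ in which the unknown map $G_M'(\bar x;\cdot)$ does not appear.

## 3. The algorithm.

Fix a function $h:(0,\infty)\to(0,\infty)$ with $h(t)/t\to0$ as $t\downarrow0$. We write

$$d^k=d(x^k),\qquad g^k=\tilde G(x^k),\qquad t_k=\|g^k\|,\qquad r_k=h(t_k).$$

The method keeps a *list*, which is either empty or consists of points $y^1,\dots,y^\nu$ with $y^\nu=x^k$, together with the values $\check F(y^i)$ and $\gamma^i=\tilde G(y^i)$. A nonempty list defines the square linear system

$$(\gamma^i)^T(y^i-a)=2(\check F(y^i)-m),\qquad i=1,\dots,\nu. \tag{3.1}$$

If $\nu=n+1$, the unknowns are $a\in\Re^n$ and $m\in\Re$. If $\nu=n$, we fix $m=\bar f$.

When (3.1) is nonsingular, the *trial point* is

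$$z=a+r_kv, \tag{3.2}$$

where $v$ is any unit vector orthogonal to the last $n-1$ of $\gamma^1,\dots,\gamma^\nu$. The descent test for $z$ is

$$\hat F(z)\le\check F(x^k)-\tfrac14\|d^k\|_M^2. \tag{3.3}$$

**Euler bundle-type algorithm.**

*Step 0 (initialization).* Choose $x^0$ and solve the subproblem there. Set $k:=0$ and $K:=1$, and let the list be empty.

*Step 1 (ordinary step).* If the list is empty or (3.1) is singular, go to Step 2. Otherwise solve the subproblem at the trial point $z$. If (3.3) holds and $\|\tilde G(z)\|\le2\|M\|r_k$, go to Step 3.

*Step 2 (reset).* Start a new list with $y^\nu=x^k$, and put $s_k=\min\{Kt_k,\sqrt{t_k}\}$. For $i=\nu-1,\dots,1$, choose a unit vector $v^i$ orthogonal to all $\gamma^j$ with $i<j\le\min\{\nu,i+n-1\}$, and solve the subproblem at $y^i=x^k+s_kv^i$. Test whether

$$(\gamma^i)^Tv^i\ge t_k,\qquad i=1,\dots,\nu-1, \tag{3.4}$$

and, if $\nu=n+1$, whether

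$$\gamma^{n+1}=\sum_{i=1}^n\theta_i\gamma^i\quad\text{with}\quad\sum_{i=1}^n\theta_i\le\tfrac12. \tag{3.5}$$

If a test fails, double $K$ and go to Step 4. Otherwise solve the subproblem at the trial point $z$ of the new list. Go to Step 3 if (3.3) holds, and to Step 4 if not.

*Step 3 (update).* Set $x^{k+1}:=z$. Delete $y^1$ from the list and append $z$. Increase $k$ by one and go to Step 1.

*Step 4 (proximal step).* Set $x^{k+1}:=x^k+d^k$, solve the subproblem there, and empty the list. Increase $k$ by one and go to Step 1.

The algorithm stops if a subproblem returns $\tilde G=0$, since the point is then optimal by (2.3). A subproblem can fail to terminate only at a minimizer. As in [17], we assume that every subproblem terminates and that the algorithm does not stop.

Condition (3.4) makes $\gamma^1,\dots,\gamma^n$ linearly independent. Together with (3.5) it makes (3.1) nonsingular, so Step 2 is well defined.

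An iteration solves at most $\nu+2$ subproblems, and exactly one if there is no reset. Outside the bundle subalgorithm the method stores $O(n^2)$ numbers. An iteration without a reset changes one member of the list, so $a$ and $v$ can be obtained in $O(n^2)$ operations by updating QR factorizations.

## 4. Global convergence.

This section uses only the convexity of $f$.

LEMMA 4.1. *For all $k\ge0$, $F_M(x^{k+1})\le F_M(x^k)-\frac14\|d^k\|_M^2$.*

*Proof.* After Step 3 this follows from (3.3) and (2.1). After Step 4 it follows from (2.1) and

$$F_M(x^k+d^k)\le f(x^k+d^k)=\check F(x^k)+\varepsilon(x^k)-\tfrac12\|d^k\|_M^2\le\check F(x^k)-\tfrac38\|d^k\|_M^2. \tag{4.1}$$

∎

THEOREM 4.2. *Every accumulation point of $\{x^k\}$ solves (1.1). If $f$ has a unique minimizer $\bar x$, then $x^k\to\bar x$ and $t_k\to0$.*

*Proof.* If there is an accumulation point, the decreasing sequence $\{F_M(x^k)\}$ is bounded below. Lemma 4.1 then gives $d^k\to0$. Hence $t_k\to0$ and, by (2.3), $G_M(x^k)\to0$. So $G_M$ vanishes at every accumulation point. If the minimizer is unique, the convex function $F_M$ has bounded level sets. Then $\{x^k\}$ is bounded and converges to $\bar x$. ∎

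## 5. Superlinear convergence.

Throughout this section we assume (A1). Then $\bar x$ is the only minimizer, so $x^k\to\bar x$ and $t_k\to0$.

LEMMA 5.1. *There are a bounded neighborhood $U$ of $\bar x$ and a constant $c\in(0,\frac13]$ such that the following hold for $y\in U$.*

(i) $c\|y-\bar x\|\le\|\tilde G(y)\|\le\frac32\|M\|\|y-\bar x\|$.

(ii) *If $y=b+rv$ with $r>0$, $\|v\|=1$, and $\|b-\bar x\|\le cr$, then*
$$cr\le\tilde G(y)^Tv\le\|\tilde G(y)\|\le2\|M\|r.$$

(iii) *If $\|y-\bar x\|\le ct_k$, then $z=y$ satisfies (3.3).*

*Proof.* For $y$ near $\bar x$, the proximal point $p=y-M^{-1}G_M(y)$ is also near $\bar x$. By convexity and (A1), there is $\mu>0$ such that

$$G_M(y)^T(y-\bar x)\ge F_M(y)-\bar f\ge\alpha\|p-\bar x\|^2+\tfrac12\|p-y\|_M^2\ge\mu\|y-\bar x\|^2.$$

By (2.4), on a small enough $U$ we have $\tilde G(y)^T(y-\bar x)\ge\frac\mu2\|y-\bar x\|^2$ and the upper bound in (i). Take $c\le\min\{\frac13,\frac\mu{16},\frac\mu{12\|M\|}\}$. Then (i) holds.

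In (ii) we have $\frac12r\le\|y-\bar x\|\le\frac43r$. This gives the last inequality, and also

$$r\tilde G(y)^Tv=\tilde G(y)^T(y-\bar x)-\tilde G(y)^T(b-\bar x)\ge\|y-\bar x\|\Big(\frac{\mu r}4-\frac32\|M\|cr\Big)\ge\frac{\mu r^2}{16}.$$

For (iii), (4.1) shows that the right side of (3.3) is at least $\bar f+\frac18\|d^k\|_M^2\ge\bar f+t_k^2/(8\|M\|)$. The left side is $\bar f+O(\|y-\bar x\|^2)$ by (2.4). It suffices to decrease $c$. ∎

Let $\kappa\in(0,1]$. We call a list *$\kappa$-regular* if it has the following two properties.

- **(R1)** The vectors $\gamma^1,\dots,\gamma^n$ can be ordered so that each $\gamma^i$ is at distance at least $\kappa\|\gamma^i\|$ from the span of its predecessors.
- **(R2)** If $\nu=n+1$, then (3.5) holds and $\|\gamma^{n+1}\|\le\|\gamma^i\|$ for all $i$.

LEMMA 5.2. *There is a constant $C$, depending only on $n$ and $\kappa$, with the following properties. If $\nu=n+1$ and (R1) holds, the coefficients in $\gamma^{n+1}=\sum_{i\le n}\theta_i\gamma^i$ satisfy*

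$$|\theta_i|\le C\|\gamma^{n+1}\|/\|\gamma^i\|. \tag{5.1}$$

*For either value of $\nu$, if the list is $\kappa$-regular, then (3.1) is nonsingular and*

$$\|a-\bar x\|\le C\max_{i\le\nu}\frac{|\xi(y^i)|}{\|\gamma^i\|}. \tag{5.2}$$

*Proof.* By (R1), the matrix with unit columns $\gamma^i/\|\gamma^i\|$, $i\le n$, has determinant at least $\kappa^n$ in modulus. By Cramer's rule its inverse is bounded in terms of $n$ and $\kappa$. This proves (5.1).

With $\Delta=2(m-\bar f)$, system (3.1) reads

$$(\gamma^i)^T(a-\bar x)=\xi(y^i)+\Delta,\qquad i=1,\dots,\nu. \tag{5.3}$$

Let $E$ be the maximum in (5.2). If $\nu=n$, then $\Delta=0$. If $\nu=n+1$, eliminating $a$ gives

$$\Big(1-\sum_{i\le n}\theta_i\Big)\Delta=\sum_{i\le n}\theta_i\xi(y^i)-\xi(y^{n+1}).$$

By (3.5) and (5.1), this determines $\Delta$ and gives $|\Delta|=O(\|\gamma^{n+1}\|E)$. In both cases, the right side of the $i$th equation of (5.3) divided by $\|\gamma^i\|$ is $O(E)$. The first $n$ equations now determine $a$ and give (5.2). ∎

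LEMMA 5.3. *The number $K$ is doubled only finitely often. There are constants $\kappa\in(0,1]$ and $C_1$ such that every reset at a sufficiently large index $k$ passes its tests (3.4)–(3.5) and produces a $\kappa$-regular list in $U$ with*

$$t_k\le\|\gamma^i\|\le C_1t_k\quad(i\le\nu),\qquad(\gamma^i)^Tv^i\ge\kappa\|\gamma^i\|\quad(i<\nu). \tag{5.4}$$

*Proof.* Since $s_k\le\sqrt{t_k}\to0$, the points of all late resets lie in $U$.

Suppose that $K\to\infty$. Then $s_k/t_k\to\infty$ along the resets, so $\|x^k-\bar x\|=o(s_k)$ by Lemma 5.1(i). Lemma 5.1(ii) gives

$$cs_k\le(\gamma^i)^Tv^i\le\|\gamma^i\|\le2\|M\|s_k,\qquad i<\nu,$$

at all late resets. Thus (3.4) holds, and (R1) holds with a fixed constant for the order $\gamma^n,\dots,\gamma^1$. If $\nu=n+1$, then (5.1) gives $\theta_i=O(t_k/s_k)\to0$, so (3.5) holds too. Hence $K$ eventually stops changing, a contradiction.

Therefore $K$ is bounded and all late resets pass the tests. It follows that $\|y^i-\bar x\|=O(t_k)$, so $\|\gamma^i\|\le C_1t_k$ for some $C_1\ge1$. Now (3.4) gives (5.4) with $\kappa=1/C_1$. Properties (R1) and (R2) follow from (5.4), the choice of the $v^i$, and (3.5). ∎

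THEOREM 5.4. *Under (A1) and (A2), $\{x^k\}$ converges to $\bar x$ Q-superlinearly, with at most $\nu+2$ subproblems per iteration.*

*Proof.* By Lemma 5.1(i), $t_k$ and $\|x^k-\bar x\|$ are comparable for large $k$. If the trial point of Step 1 is accepted, then $t_{k+1}\le2\|M\|h(t_k)=o(t_k)$.

Otherwise there is a reset. Lemmas 5.3, 5.2, and 2.2 give $\|a-\bar x\|=o(t_k)$, and hence $\|z-\bar x\|=o(t_k)$. By Lemma 5.1(iii), $x^{k+1}=z$ when $k$ is large. ∎

We can now prove the main result.

THEOREM 5.5. *Suppose that (A1) and (A3) hold, and let $\lambda=(1+\beta)^{1/\nu}$. Suppose that*

$$h(t)/t\to0\quad\text{and}\quad h(t)/t^\lambda\to\infty\qquad\text{as }t\downarrow0. \tag{5.5}$$

*Then there are only finitely many resets. Every sufficiently late iteration solves exactly one subproblem, and $\|x^{k+1}-\bar x\|=O(h(t_k))$.*

*In particular, let $h(t)=t^\lambda\log(2+1/t)$. Then*

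$$\|x^{k+1}-\bar x\|=O\Big(\|x^k-\bar x\|^\lambda\log\frac1{\|x^k-\bar x\|}\Big), \tag{5.6}$$

*so the Q-order is at least $\lambda$. Moreover, $\|x^k-\bar x\|\le\exp(-c_0\lambda^k)$ for some $c_0>0$ and all large $k$, and the bound (1.3) holds as $\epsilon\downarrow0$. The constants may depend on the problem and on the run.*

*Proof.* Suppose that a reset occurs at an index $k_0$. We show that it is the last one if $k_0$ is large enough. No constant below depends on $k_0$ or $k$.

Let $a^k$ denote the solution $a$ of (3.1) for the new list if $k=k_0$, and for the list in Step 1 if $k>k_0$. We prove by induction on $k\ge k_0$ that $a^k$ exists, that

$$\|a^k-\bar x\|\le cr_k, \tag{5.7}$$

and that the corresponding trial point is accepted.

Assume this for all $j$ with $k_0\le j<k$, and let $v_j$ be the unit vector in (3.2) at iteration $j$. Lemma 5.1(ii) gives

$$ch(t_j)\le(g^{j+1})^Tv_j\le t_{j+1}\le2\|M\|h(t_j). \tag{5.8}$$

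By (5.5), for large $k_0$ this implies

$$t_j^\lambda\le t_{j+1}\le t_j<1,\qquad k_0\le j<k. \tag{5.9}$$

We first check that the current list is regular with a fixed constant. For $k=k_0$ this is Lemma 5.3, so let $k>k_0$. The list consists of the last $\nu$ terms of the sequence formed by the reset list followed by $x^{k_0+1},\dots,x^k$.

Order the first $n$ members of the list by the time at which they were computed. The point $x^{k_0}$, if present, comes first. A point created in the reset has its vector $v^i$ orthogonal to the earlier computed gradients in the $n-1$ positions after it. A later iterate $x^{j+1}$ has $v_j$ orthogonal to the gradients in the $n-1$ positions before it. In either case the unit vector is orthogonal to the gradients of all predecessors in our order. By (5.4) and (5.8), (R1) holds with the constant $\min\{\kappa,c/(2\|M\|)\}$.

By (5.4) and (5.9), every gradient in the list other than $g^k$ has norm at least $t_{k-1}$. By (5.8), $t_k/t_{k-1}$ is as small as we wish when $k_0$ is large. Hence (R2) follows from (5.1).

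We next estimate the error. Let $j=\max\{k_0,k-\nu+1\}$. By (5.4) and (5.9), all gradients in the list have norm at most $C_1t_j$. Lemmas 5.2, 2.2, and 5.1(i) give

$$\|a^k-\bar x\|\le C_2t_j^{1+\beta}.$$

Since $k-j\le\nu-1$, (5.9) gives $t_k\ge t_j^{\lambda^{\nu-1}}$. As $\lambda^\nu=1+\beta$, we obtain

$$\|a^k-\bar x\|\le C_2t_k^\lambda.$$

By (5.5), this proves (5.7) for large $k_0$. The trial point then satisfies $\|\tilde G(z)\|\le2\|M\|r_k$ by Lemma 5.1(ii). It satisfies (3.3) by Lemma 5.1(iii), because $\|z-\bar x\|\le2r_k\le ct_k$. It is therefore accepted, which completes the induction.

Thus every late iteration accepts the trial point of Step 1, and $t_{k+1}\le2\|M\|h(t_k)$. With Lemma 5.1(i), this proves the first assertions and (5.6).

Finally, for the particular choice of $h$, put $\ell_k=\log(1/\|x^k-\bar x\|)$. By (5.6), for large $k$,

$$\ell_{k+1}\ge\lambda\ell_k\Big(1-\frac{C_3+\log\ell_k}{\lambda\ell_k}\Big).$$

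Since $\ell_k\to\infty$, the sequence $\ell_k$ eventually grows at least geometrically. The fractions on the right are therefore summable, so $\ell_k\ge c_0\lambda^k$ for large $k$. The first $k$ iterations solve $k+O(1)$ subproblems, and (1.3) follows. ∎

COROLLARY 5.6. *Let $h(t)=t/\log(2+1/t)$ and assume (A1). Suppose that (A3) holds for some $\beta$, or that $f$ is semialgebraic. Then $x^k\to\bar x$ Q-superlinearly, eventually with one subproblem per iteration.*

*Proof.* This $h$ satisfies (5.5) for every $\lambda>1$. It remains to recall why a semialgebraic $f$ satisfies (A3); see also [1].

The map $G_M$ is then semialgebraic. The bounded semialgebraic curve $t\mapsto G_M(\bar x+te)/t$ has a limit as $t\downarrow0$, so (A2) holds. With $\rho$ as in Lemma 2.2, the function $r\mapsto\max_{\|e\|\le r}\|\rho(e)\|$ is semialgebraic and $o(r)$. By its Puiseux expansion it is $O(r^{1+\beta})$ for some $\beta\in(0,1]$. ∎

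## 6. Lower bounds.

A *deterministic method* is a rule that chooses $z^0$ and then chooses each $z^k$ from the exact values $F_M(z^i)$ and $G_M(z^i)$, $i<k$. Its memory and arithmetic are unrestricted. With exact subproblem solutions and a fixed rule for choosing unit vectors, the algorithm of section 3 is such a method, and so is that of [17].

We use a resisting oracle in the sense of [18]. The next two lemmas adapt the smooth convex interpolation technique of [25] to homogeneous functions. Here *homogeneous* means $q(tx)=t^2q(x)$ for $t\ge0$, and $s_+=\max\{s,0\}$.

LEMMA 6.1. *Let finitely many pairs $(p_i,w_i)$ satisfy $w_i^Tp_i>0$ and $w_i^Tp_j\le(w_i^Tp_i)^{1/2}(w_j^Tp_j)^{1/2}$ for all $i,j$. Then*

$$q(x)=\max_i\frac{(w_i^Tx)_+^2}{2w_i^Tp_i}$$

*is convex and homogeneous, $q(p_j)=\frac12w_j^Tp_j$, and $w_j\in\partial q(p_j)$.*

*Proof.* Each term is convex and homogeneous. At $p_j$ the maximum is attained by the $j$th term, whose gradient there is $w_j$. ∎

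Let $\mathcal H(\eta)$ be the set of differentiable homogeneous functions $\varphi$ for which $x\mapsto\nabla\varphi(x)-x$ is Lipschitz with constant $\eta$. The next lemma lets us move the center of such a function without changing certain data.

LEMMA 6.2. *Let $\eta,\delta,\sigma>0$, $\eta+\delta\le1$, $\theta=\delta^2/9$, and $\varphi\in\mathcal H(\eta)$. Let $A,D\subset\Re^n$ be finite. Suppose that, for all $b,b'\in A$ and $d\in D$, the sets $\operatorname{aff}\{b,b'\}$ and $b+\Re d$ are at distance at least $\sigma$ from the origin. Let $v$ satisfy*

$$\|v\|\le\theta\sigma,\qquad \nabla\varphi(b)^Tv=0\quad(b\in A).$$

*Then some $\varphi^+\in\mathcal H(\eta+\delta)$ has the same value and gradient as $\varphi$ at each $d\in D$, and has at $b-v$ the value and gradient that $\varphi$ has at $b$, for each $b\in A$.*

*Proof.* We may assume $A\ne\emptyset$ and $0\notin D$. For two pairs of vectors $(x,u)$ and $(x',u')$, put

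$$X=\|x-x'\|,\qquad Y=\|u-u'\|,\qquad S=(x+u)^Tx'-(x'+u')^Tx.$$

Let $w=\eta x+u$ and $p=(\eta x-u)/(2\eta)$, and define $w',p'$ likewise. Expanding gives

$$2\eta\,(w^Tp+w'^Tp'-2w^Tp')=\eta^2X^2-Y^2-2\eta S. \tag{6.1}$$

First let $u=\nabla\varphi(x)-x$ and $u'=\nabla\varphi(x')-x'$. The function $\psi=\varphi-\frac{1-\eta}2\|\cdot\|^2$ is convex, and its gradient $\nabla\psi(x)=w$ is Lipschitz with constant $2\eta$. Hence, by [19, Theorem 2.1.5],

$$\psi(x')\ge\psi(x)+w^T(x'-x)+\|w-w'\|^2/(4\eta).$$

By Euler's identity $\psi(x)=\frac12w^Tx$, this says that the left side of (6.1) is nonnegative. Exchanging the two pairs changes the sign of $S$, so

$$Y^2+2\eta|S|\le\eta^2X^2. \tag{6.2}$$

Now take $x$ and $x'$ on the rays through points of $A\cup D$. If $x=sb$ with $b\in A$ and $s\ge0$, replace $(x,u)$ by $(x-sv,u+sv)$. Leave the pairs on rays through $D$ unchanged. This operation preserves $x+u$. There are two cases in which something changes.

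*Case 1: $x=sb$ and $x'=tb'$ with $b,b'\in A$.* Then $X\ge|s-t|\sigma$. So $X$ and $Y$ change by at most $|s-t|\|v\|\le\theta X$, and $S$ does not change.

*Case 2: $x=sb$ and $x'=td$ with $b\in A$, $d\in D$.* Then $X\ge s\sigma$, so $X$ and $Y$ change by at most $s\|v\|\le\theta X$. The change in $S$ is

$$s\nabla\varphi(x')^Tv=s(\nabla\varphi(x')-\nabla\varphi(x))^Tv,$$

which has modulus at most $2\theta X^2$.

Let $\tilde\eta=\eta+\delta$, and mark the new quantities with tildes. By (6.2), $Y\le X$ and $2|S|\le\eta X^2$. In all cases, therefore,

$$\tilde Y^2+2\tilde\eta|\tilde S|\le(\eta^2+\delta\eta+7\theta)X^2\le(\tilde\eta^2-2\theta)X^2\le\tilde\eta^2\tilde X^2. \tag{6.3}$$

Let $(x_i,u_i)$ be the new pairs arising from the points of $A\cup D$, and form $(p_i,w_i)$ with $\tilde\eta$ in place of $\eta$. Since $\|v\|\le\theta\|b\|$ for $b\in A$ and $\eta+\theta<\tilde\eta(1-\theta)$, we have $\|u_i\|<\tilde\eta\|x_i\|$. Thus $w_i^Tp_i>0$. By (6.1) and (6.3),

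$$s^2w_i^Tp_i+t^2w_j^Tp_j-2st\,w_i^Tp_j\ge0\qquad\text{for all }s,t\ge0.$$

So Lemma 6.1 applies and gives a function $q$.

Let $\psi^+$ be the regularization of $q$ with matrix $2\tilde\eta I$. It is convex and homogeneous, and its gradient is Lipschitz with constant $2\tilde\eta$. Also $\nabla\psi^+(x_i)=w_i$, because $x_i=p_i+w_i/(2\tilde\eta)$. Hence $\varphi^+=\psi^++\frac{1-\tilde\eta}2\|\cdot\|^2$ belongs to $\mathcal H(\tilde\eta)$ and has the required gradients $x_i+u_i$. The values agree by Euler's identity and $\nabla\varphi(b)^Tv=0$. ∎

THEOREM 6.3. *Let $n\ge1$, $M$, and $\beta\in(0,1]$ be given. There is a constant $C$ with the following property. For every deterministic method there is a strongly convex $f:\Re^n\to\Re$ with $\bar f=0$, satisfying (A1) and (A3), such that*

$$\|z^k-\bar x\|\ge\exp\big(-C(1+\beta)^{k/n}\big)\qquad\text{for all }k\ge0.$$

*Proof.* After a linear change of variables we may assume $M=2I$. Fix a smooth function $\chi:\Re^n\to[0,1]$ that equals $1$ for $\|x\|\le\frac14$ and $0$ for $\|x\|\ge\frac12$. Choose $\eta\in(0,\frac1{32}]$ with

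$$\eta\,(1+4\sup\|\nabla\chi\|+2\sup\|\nabla^2\chi\|)\le\tfrac12. \tag{6.4}$$

Put $\delta_k=2^{-k-2}\eta$, $\theta_k=\delta_k^2/9$, and $N_k=2n^2(k+1)^2$.

*The answers.* Block $j\ge0$ consists of the queries $z^{jn},\dots,z^{jn+n-1}$. We maintain a function $\varphi$, a center $a$, and a margin $\sigma$. Initially $\varphi=\frac12\|\cdot\|^2\in\mathcal H(\eta/2)$, $a=0$, $R_0=1$, and $\chi_0\equiv1$. At the start of block $j$ we set $\sigma=R_j^{1+\beta}$. At its end we record

$$a_j=a,\qquad R_{j+1}=\sigma,\qquad\chi_{j+1}(x)=\chi\big((x-a_j)/R_{j+1}\big).$$

For $k$ in block $j$, let $D_k=\{z^i-a_l:\ i\le k,\ l<j\}$. Let $\mathcal L_k$ consist of the sets

$$z^i+\Re d\quad\text{and}\quad\operatorname{aff}\{z^i,z^{i'}\},\qquad jn\le i,i'\le k,\quad d\in D_k.$$

These are at most $N_k$ lines or points. Whenever a query $z^k$ with $k>jn$ arrives, $a$ will be at distance at least $\sigma$ from every member of $\mathcal L_{k-1}$.

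On receiving $z^k$, let $V$ be the orthogonal complement of the vectors $\nabla\varphi(z^i-a)$, $jn\le i<k$. Put $\varrho=\theta_k\sigma$ and $\sigma^+=\varrho/(2N_k)$. We choose $v\in V$ with $\|v\|\le\varrho$ as follows.

- If $z^k$ is not last in its block, then $\dim V\ge2$. In a disc of radius $\varrho$, the points within $\sigma^+$ of a given line or point have area at most $4\varrho\sigma^+$. Since $4N_k\varrho\sigma^+<\pi\varrho^2$, we can place $a+v$ at distance at least $\sigma^+$ from every member of $\mathcal L_k$.
- If $z^k$ is last, then $\dim V\ge1$. Comparing lengths on a segment, we can place $a+v$ at distance at least $\sigma^+$ from the $n$ queries of the block.

If $k>jn$, replace $\varphi$ by the function from Lemma 6.2 with $\delta=\delta_k$, $D=D_{k-1}$, and $A=\{z^i-a:jn\le i<k\}$. Then, for every $k$, set $a:=a+v$ and $\sigma:=\sigma^+$, and answer with the value and gradient at $z^k$ of

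$$\sum_{l<j}(\chi_l(x)-\chi_{l+1}(x))\varphi(x-a_l)+\chi_j(x)\varphi(x-a). \tag{6.5}$$

*The limit function.* Since $\sum_k\delta_k=\eta/2$, all the functions $\varphi$ belong to $\mathcal H(\eta)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its gradients, to a member of $\mathcal H(\eta)$. From now on $\varphi$ denotes this limit.

The construction gives $R_{j+1}\le\eta R_j$ for $j\ge0$ and $\|a_j-a_{j-1}\|\le\eta R_j^{1+\beta}$ for $j\ge1$. Thus $a_j$ converges to a point $\bar x$, and

$$\|a_{j-1}-\bar x\|\le2\eta R_j^{1+\beta}\le R_j/16. \tag{6.6}$$

Also, the support of $\chi_{j+1}$ lies in the interior of $\{\chi_j=1\}$. Define $F(\bar x)=0$ and

$$F(x)=\sum_{l\ge0}(\chi_l(x)-\chi_{l+1}(x))\varphi(x-a_l),\qquad x\ne\bar x.$$

Let $z^k$ belong to block $j$. Then $\|z^k-a_j\|\ge R_{j+1}$, so $\chi_l$ vanishes near $z^k$ for all $l>j$. Every later use of Lemma 6.2 preserves the value and gradient at $z^k-a_l$ for $l<j$. The value and gradient at $z^k-a$ are preserved while $a$ moves within block $j$, and those at $z^k-a_j$ are preserved afterwards. Hence the answers (6.5) are exactly the values and gradients of $F$.

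*Regularity.* Given $x\ne\bar x$, let $j\ge1$ be the first index for which $x$ is not interior to $\{\chi_j=1\}$. Then $\|x-\bar x\|\ge R_j/8$ by (6.6), and near $x$

$$F=(1-\chi_j)\varphi(\cdot-a_{j-1})+\chi_j\varphi(\cdot-a_j). \tag{6.7}$$

On the support of $\chi_j$, the difference $\Delta=\varphi(\cdot-a_j)-\varphi(\cdot-a_{j-1})$ satisfies

$$|\Delta|\le2\eta R_j^{2+\beta},\qquad\|\nabla\Delta\|\le2\eta R_j^{1+\beta}.$$

Differentiating (6.7) and using (6.6), we obtain

$$\nabla F(x)-\nabla\varphi(x-\bar x)=O(R_j^{1+\beta})=O(\|x-\bar x\|^{1+\beta}). \tag{6.8}$$

Also $F(x)=O(\|x-\bar x\|^2)$, so $F$ is continuously differentiable with $\nabla F(\bar x)=0$.

Away from $\bar x$ the gradient is locally Lipschitz. Almost everywhere, the Hessian of (6.7) is a convex combination of two Hessians of $\varphi$, plus

$$\nabla\chi_j\nabla\Delta^T+\nabla\Delta\nabla\chi_j^T+\Delta\nabla^2\chi_j.$$

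By (6.4), $\|\nabla^2F-I\|\le\frac12$ almost everywhere. Hence $F$ is strongly convex with modulus $\frac12$, and $\nabla F$ is Lipschitz with constant $\frac32$.

Let $F^*$ be the conjugate of $F$. Then $F^*-\frac14\|\cdot\|^2$ is strongly convex with modulus $\frac16$ and has a Lipschitz gradient. Its conjugate $f$ is finite and strongly convex, and $F_M=F$. Thus $\bar f=0$ and (A1) holds. By (6.8), (A3) holds with $G_M'(\bar x;\cdot)=\nabla\varphi$.

*The rate.* Query $k$ multiplies $\sigma$ by $\theta_k/(2N_k)$. Therefore

$$\log(1/R_{j+1})=(1+\beta)\log(1/R_j)+O(j+1),$$

which gives $\log(1/R_{j+1})=O((1+\beta)^j)$. For $k$ in block $j$ we have $j\le k/n$ and, by (6.6), $\|z^k-\bar x\|\ge R_{j+1}/2$. ∎

We turn to the BFGS bundle-type method of [17]. Its accuracy test admits exact subproblem solutions, for which $\varepsilon=0$. With these, on a strongly convex function, it is the ordinary BFGS method for $F_M$ with $B_0=M$ and Armijo backtracking from the unit step. The next example uses a self-similar orbit. A different orbit of this kind is used in [5] for BFGS applied directly to a nonsmooth function.

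THEOREM 6.4. *For $n=2$ there are a matrix $M$, a point $x^0$, and a strongly convex $f$ with minimizer $0$, satisfying (A3) with $\beta=1$, such that the following holds. With exact subproblem solutions and any Armijo parameter in $(0,0.3]$, the BFGS bundle-type method of [17] generates nonzero iterates with*

$$\|x^{k+1}\|=\frac{\sqrt5-1}2\|x^k\|\qquad\text{for all }k\ge3.$$

*Proof.* *The orbit.* Identify $\Re^2$ with the complex plane. Let $\omega=2\pi/5$, $\tau=2\cos\omega=(\sqrt5-1)/2$, and $\zeta=\tau e^{i\omega}=1+e^{2i\omega}$. For integers $k$ put

$$z_k=\zeta^k,\qquad\gamma_k=e^{-i\pi/10}\zeta^k,\qquad s_k=z_{k+1}-z_k,\qquad y_k=\gamma_{k+1}-\gamma_k.$$

Direct calculation gives $\gamma_k^Tz_j=\tau^{k+j}\cos((k-j)\omega-\pi/10)$ and

$$\gamma_{k+1}^Ts_k=y_k^Ts_{k+1}=0,\qquad s_k^Ty_k=-\gamma_k^Ts_k=\gamma_k^Tz_k=\|s_k\|^2\cos(\pi/10).$$

Let $E_k=s_ks_k^T/s_k^Ty_k$. Then $E_k\gamma_k=-s_k$ and $E_{k-1}\gamma_k=0$.

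The inverse BFGS update for a pair $(s,y)$ is $H\mapsto VHV^T+ss^T/s^Ty$, where $V=I-sy^T/s^Ty$. The unit vectors $e_k=s_k/\|s_k\|$ satisfy $e_{k-1}+e_{k+1}=\tau e_k$. Hence the update sends $aE_{k-1}+bE_k$ to

$$\begin{cases}E_k+aE_{k+1}&\text{for a nonzero multiple of }(s_k,y_k),\\ aE_{k-1}+E_k&\text{for a nonzero multiple of }(s_k,-\gamma_k).\end{cases} \tag{6.9}$$

For $t\in(0,\frac12)$, let $M^{-1}=t(E_{-1}+E_0)$ and $c=1/(1-t)$. Define $(x^k,g^k)=(z_{k-2},\gamma_{k-2})$ for $k\ge3$, and

$$(x^2,g^2)=(z_1-tcs_1,\ c\gamma_1),\quad(x^1,g^1)=(x^2-cs_0,\ c\gamma_0),\quad(x^0,g^0)=(x^1-tc^2s_0,\ c^2\gamma_0).$$

By (6.9), these data form a BFGS run with unit steps. Its inverse matrices are $H_0=M^{-1}$, $H_1=tE_{-1}+E_0$, $H_2=E_0+tE_1$, and $H_k=E_{k-3}+E_{k-2}$ for $k\ge3$.

*The function.* For $\mu\ge0$ put $p^k=x^k-M^{-1}g^k$ and $w^k=g^k-\mu p^k$. These vectors extend continuously to $(t,\mu)=(0,0)$, and $(p^{k+5},w^{k+5})=\tau^5(p^k,w^k)$ for $k\ge3$.

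At $(0,0)$, the pairs with $3\le k\le7$ satisfy the hypotheses of Lemma 6.1, strictly for distinct indices. They therefore do so for small $(t,\mu)$. The resulting function $q$ is positive away from $0$. For all $k\ge3$ it satisfies $w^k\in\partial q(p^k)$ and $q(p^k)=v_k$, where $v_k=\frac12(w^k)^Tp^k$. Define $v_1$ by the same formula, and let

$$v_k=v_{k+1}+\tfrac12(w^k+w^{k+1})^T(p^k-p^{k+1}),\qquad k=0,2.$$

Put $v_*=(v_3+v_4)/2$ and

$$l_k(x)=v_k+(w^k)^T(x-p^k),\qquad\tilde q=q-(\sqrt q-\sqrt{v_*})_+^2,$$

$$f=\max\{\tilde q,l_0,l_1,l_2,l_3\}+\tfrac\mu2\|\cdot\|^2.$$

The function $\tilde q$ is convex, being a convex nondecreasing function of the convex function $\sqrt q$.

At $(t,\mu)=(0,0)$ we have $v_0=v_1>v_2=v_3>v_*>v_4>\cdots$ and $q(p^k)=v_k$ for all $k$. Also $l_k\le2\sqrt{v_kq}-v_k$, which is less than $q$ wherever $q\ne v_k$. The following inequalities therefore hold at $(0,0)$ and, by continuity, compactness, and the scaling relation, for all small $(t,\mu)$:

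- $q(p^k)<v_*$ for $k\ge4$;
- $l_k<q$ on $\{q\le v_*\}$ and $\tilde q(p^k)<v_k$, for $k\le3$;
- $l_j(p^k)<v_k$ when one of $j,k$ is in $\{0,1\}$ and the other is in $\{2,3\}$.

For $k=0,2$ we have

$$v_k-l_{k+1}(p^k)=v_{k+1}-l_k(p^{k+1})=\tfrac12(w^k-w^{k+1})^T(p^k-p^{k+1}).$$

When $\mu=0$ and $t>0$, this is a positive multiple of $-\gamma_j^Ts_j-\gamma_j^TM^{-1}\gamma_j$ with $j=k/2$, which is positive for small $t$. Fix a small $t>0$, and then a small $\mu>0$ that keeps it positive.

The maximum defining $f$ is now attained at $p^k$ by $l_k$ for $k\le3$. It equals $q$ near $0$ and near each $p^k$ with $k\ge4$. Thus $g^k\in\partial f(p^k)$, which means $G_M(x^k)=g^k$. The function $f$ is strongly convex and agrees with a homogeneous function near its minimizer $0$. So $G_M$ is positively homogeneous of degree one near $0$, and (A3) holds with zero remainder.

*The line search.* Consider the ratios

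$$\frac{F_M(x^k)-F_M(x^{k+1})}{(g^k)^T(x^k-x^{k+1})}.$$

For $k=0,2$ they are at least $1-t$, by convexity and $g^{k+1}=(1-t)g^k$. For every $k$,

$$F_M(x^k)=v_k+\tfrac\mu2\|p^k\|^2+\tfrac12(g^k)^TM^{-1}g^k.$$

This equals $\frac12(g^k)^Tx^k$ for $k\ge3$, so the ratio is then $(1-\tau^2)/2>0.309$. For $k=1$ the ratio tends to the same number as $(t,\mu)\to(0,0)$. Hence every unit step is accepted when $t$ and $\mu$ are chosen small enough. ∎

## 7. Conclusions.

Under quadratic growth and directional differentiability of known degree $1+\beta$, a bundle-type method attains Q-order at least $(1+\beta)^{1/(n+1)}$, eventually with one subproblem per iteration and with $O(n^2)$ outer storage. When the optimal value is known it attains $(1+\beta)^{1/n}$, which is the best order possible for deterministic methods based on $F_M$ and $G_M$.

When the optimal value is unknown, we have not determined the best order between these two numbers. The lower bound does not cover randomized methods or methods that exploit the subgradients of $f$ directly. As in [17], the rates concern outer iterations, and our test (2.2) asks for increasing accuracy whose inner cost we have not estimated. Finally, the bounds are asymptotic, and the constant obtained in Lemma 5.2 can grow exponentially with $n$.

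## REFERENCES

[1] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Programming, 117 (2009), pp. 5–19.

[2] J. V. Burke and M. Qian, *On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating*, Math. Programming, 88 (2000), pp. 157–181.

[3] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611.

[4] X. Chen and M. Fukushima, *Proximal quasi-Newton methods for nondifferentiable convex optimization*, Math. Programming, 85 (1999), pp. 313–334.

[5] Y. Chen, *Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data*, arXiv:2612.20730.

[6] D. Davis and L. Jiang, *A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064.

[7] M. Fukushima and L. Qi, *A globally and superlinearly convergent algorithm for nonsmooth convex minimization*, SIAM J. Optim., 6 (1996), pp. 1106–1120.

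[8] B. Gebken and M. Ulbrich, *Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models*, arXiv:2603.23236.

[9] W. B. Gragg and G. W. Stewart, *A stable variant of the secant method for solving nonlinear equations*, SIAM J. Numer. Anal., 13 (1976), pp. 889–903.

[10] D. H. Jacobson and W. Oksman, *An algorithm that minimizes homogeneous functions of N variables in N + 2 iterations and rapidly minimizes general functions*, J. Math. Anal. Appl., 38 (1972), pp. 535–552.

[11] Q. Jin, R. Jiang, and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search*, in Advances in Neural Information Processing Systems 37, 2024.

[12] J. Kumada, N. Marumo, and A. Takeda, *Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[13] A. S. Lewis and C. J. S. Wylie, *A simple Newton method for local nonsmooth optimization*, arXiv:1907.11742.

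[14] Z. Lin and Z. Zhang, *Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration*, arXiv:2609.11480.

[15] B. Liu, C. Li, and Z. Wen, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596.

[16] R. Mifflin and C. Sagastizábal, *A VU-algorithm for convex minimization*, Math. Programming, 104 (2005), pp. 583–608.

[17] R. Mifflin, D. Sun, and L. Qi, *Quasi-Newton bundle-type methods for nondifferentiable convex optimization*, SIAM J. Optim., 8 (1998), pp. 583–603.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[20] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[21] F. A. Potra, L. Qi, and D. Sun, *Secant methods for semismooth equations*, Numer. Math., 80 (1998), pp. 305–324.

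[22] L. Qi, *On superlinear convergence of quasi-Newton methods for nonsmooth equations*, Oper. Res. Lett., 20 (1997), pp. 223–228.

[23] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer-Verlag, Berlin, 1985.

[24] D. Sun and J. Han, *Newton and quasi-Newton methods for a class of nonsmooth equations and related problems*, SIAM J. Optim., 7 (1997), pp. 463–480.

[25] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Programming, 161 (2017), pp. 307–345.
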